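# Flagged Initialization and Distance-Optimal Estimation from Relative Measurements in Lattice-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one reference node estimates scalar variables from noisy differences. We ask how long a node must wait for an unbiased estimate of nearly minimum variance, and whether the wait has to depend on the number of nodes $n$.

We first analyze the flagged initialization of the Jacobi and Overlapping Subgraph Estimator algorithms, run synchronously on a $d$-dimensional grid with equal noise variances and a central reference. The error variance of any fixed non-reference node *grows* with the round number $t$, up to times of order $n$. Its order is $\sqrt t/\log^2t$ for $d=2$ and $\min\{\sqrt t,n^{1/d}\}$ for $d\ge3$.

We then replace the flag by a real weight. The resulting algorithm broadcasts two real numbers per node and round, is unbiased, and converges to the optimal estimate on every connected graph. On lattice-like networks of dimension $d\ge2$, with bounded degrees and comparable noise variances, a node $r$ hops from the reference comes within any fixed $\varepsilon$ of the optimal variance in $O(r)$ rounds, whatever the value of $n$. This order is the best possible.

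## 1 Introduction

Let $\mathbf G=(\mathbf V,\mathbf E)$ be a connected graph with $n$ nodes, each carrying a variable $x_u\in\mathbb R$. A single *reference node* $o$ knows its variable. The endpoints of each edge share a measurement

$$\zeta_{uv}=-\zeta_{vu}=x_u-x_v+\epsilon_{uv},\tag{1}$$

where the errors on different edges are uncorrelated, with mean zero and known variances $1/a_{uv}$. We write $\operatorname{dist}$ for graphical distance and $|u|=\operatorname{dist}(u,o)$.

Barooah, da Silva and Hespanha [1] introduced the Overlapping Subgraph Estimator (OSE), a distributed iteration that converges to the best linear unbiased estimate $\hat x^*$. They start it by *flagged initialization*: a node is ignored until information from the reference reaches it. This greatly reduces the early error in their simulations, and it does not change the limit.

Flagged initialization also makes every iterate an unbiased estimator, which can be judged by its variance. This suggests a question. *Does a node near the reference obtain, and keep, an estimate of nearly optimal variance in a time independent of the size of the network? If not, can another kind of flag achieve this?*

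On grids the first answer is no, for every subgraph radius and every damping parameter. The advancing boundary of the flagged region puts excessive weight on the measurements along the coordinate axes, and their noise travels back toward the reference (Theorem 2).

On lattice-like networks the second answer is yes. Our *Weighted Flag Estimator* (WFE) needs $O(|u|)$ rounds at node $u$ for any fixed accuracy (Theorem 3). On a planar grid, this reduces the number of packets per node needed to make all estimates nearly optimal from $\Omega(n)$ to the optimal order $\sqrt n$.

### 1.1 Motivation and Related Work

**Transient Accuracy.** The optimal variance is an effective resistance [2, 3], and its growth in lattice-like graphs is determined in [2]. Flagged initialization has been adopted in multi-robot mapping [4], but we know of no analysis of how the variance of its iterates evolves. Rossi, Frasca and Fagnani [5, 6] obtain running times independent of $n$, and observe that an unregularized iteration can worsen with time. In their setting every node has a prior or an absolute measurement. Here only $o$ has absolute information.

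**Distributed Computation.** Consensus methods [7] and cycle-space methods [8] converge at rates that depend on the whole network. The usual spectral-gap bound for Chebyshev acceleration, on a grid of diameter $D$ initialized along a spanning tree, is $O(D\log D)$ rounds for fixed accuracy. Distributed Laplacian solvers take $n^{o(1)}(\sqrt n+D)\log(1/\varepsilon)$ rounds in general [9], and $n^{o(1)}D\log(1/\varepsilon)$ rounds on planar and excluded-minor graphs [10].

Restricting such methods to a ball around $o$ replaces $D$ by the radius, but leaves an unbounded extra factor in these bounds. Theorem 3 removes that factor, for all nodes in a single run. The solvers [9, 10] cover more graphs and depend better on $\varepsilon$.

**Borrowed Ideas.** Dividing one linear iteration by another comes from push-sum [11]. Berthier, Bach and Gaillard [12] accelerate gossip with Jacobi polynomials tuned to the dimension, and also discuss Laplacian systems. We use squares of polynomials from that family. Placing the measurements inside a diffusion operator is a linearized form of eigenvector synchronization [13] and of the vector heat method [14]. Our contribution is the resulting unbiased estimator and its variance bound, together with the analysis of flags.

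### 1.2 Organization

Section 2 collects facts about the optimal estimate. Section 3 describes the algorithms and states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 The Optimal Estimate

The estimate $\hat x^*$ minimizes $\sum_{\mathbf E}a_{uv}(\zeta_{uv}-\hat x_u+\hat x_v)^2$ subject to $\hat x_o=x_o$. Its variance $\sigma_u^2$ at $u$ is the effective resistance between $u$ and $o$ for the conductances $a_{uv}$. By the Gauss–Markov theorem, every linear unbiased estimate satisfies

$$\operatorname{Var}\hat x_u=\sigma_u^2+\mathrm E(\hat x_u-\hat x_u^*)^2.\tag{2}$$

We call the last term the *excess variance*.

Let $\xi_{uv}=\zeta_{uv}-\hat x_u^*+\hat x_v^*$ be the residual. Define the antisymmetric matrix $\Xi$ by $\Xi_{uv}=a_{uv}\xi_{uv}$ on edges and zero elsewhere. The normal equations say that $\Xi\mathbf 1=0$. For deterministic $f,g:\mathbf V\to\mathbb C$, put $B(f,g)=f^T\Xi g$. Write $\|\cdot\|_{\rm rms}$ for the root mean square over the noise.

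**Lemma 1.** *For every constant $\kappa$,*

$$\|B(f,g)\|_{\rm rms}^2\le\sum_{\{u,v\}\in\mathbf E}a_{uv}\,|f_u-f_v|^2\,|g_u+g_v-2\kappa|^2.$$

*Proof.* We have $B(f,g)=\sum_{\mathbf E}a_{uv}\xi_{uv}(f_ug_v-f_vg_u)$. The last factor differs from $(f_u-f_v)(g_u+g_v-2\kappa)$ by the edge difference of the function $f(g-2\kappa)$. Edge differences contribute nothing, since $\Xi\mathbf 1=0$. Finally, $(\sqrt{a_e}\,\xi_e)$ is an orthogonal projection of $(\sqrt{a_e}\,\epsilon_e)$, so its covariance is at most the identity. □

## 3 Distributed Computation of Near-Optimal Estimates

In one *round*, each node broadcasts once to its neighbors. Arithmetic is exact.

### 3.1 The OSE Algorithm with Flagged Initialization

Fix a radius $h\ge1$ and a damping parameter $0<\lambda\le1$. The Jacobi algorithm is the case $h=\lambda=1$. We formalize the scheme of [1, Section 3.3] as follows, using the freshest values that one-hop relaying provides. (The pseudocode in [1] indexes relayed values one round earlier than the accompanying text does.)

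The reference always holds $x_o$. A node $v\ne o$ has no estimate before round $|v|$. In round $\tau\ge|v|$ it does the following.

1. It forms the subgraph induced by itself and the nodes within $h$ hops whose estimates have reached it:
$$U(v,\tau)=\{z:\operatorname{dist}(v,z)\le h,\ \ |z|+\operatorname{dist}(v,z)\le\tau\}.$$
2. It computes its optimal estimate $\tilde x_v$ in this subgraph. The references are $o$, if present, and the nodes $z$ at distance $h$, with values $\hat x_z^{(\tau-h)}$.
3. It sets $\hat x_v^{(\tau)}=\lambda\tilde x_v+(1-\lambda)\hat x_v^{(\tau-1)}$, or $\hat x_v^{(\tau)}=\tilde x_v$ if $\tau=|v|$.

### 3.2 The Weighted Flag Estimator

Given a known upper bound on the weighted degrees, choose units so that $\sum_va_{uv}\le1/2$ for all $u$. Let $(Lf)_u=\sum_va_{uv}(f_u-f_v)$ and $P=I-L$. Then $P$ is symmetric and stochastic, with spectrum in $[0,1]$. Let $Z_{uv}=a_{uv}\zeta_{uv}$ on edges and zero elsewhere.

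Each node holds a pair $s_u=(w_u,y_u)$. The weight $w_u$ takes the place of the flag. One round suffices to apply the operator

$$\mathcal P(w,y)=(Pw,\ Py+Zw).$$

For a dimension parameter $d\ge2$, put $p=\lfloor d/2\rfloor$, $\alpha=2p+3$ and $b_m=m/(m+2\alpha)$. Thus $b_m=m/(m+10)$ in two and three dimensions. Let $\delta_v$ be the indicator of node $v$. The *WFE algorithm* is the following.

1. Set $s^{(0)}=(\delta_o,x_o\delta_o)$ and $s^{(-1)}=s^{(-2)}=0$.
2. For $m=0,1,\dots$, all nodes, including $o$, perform the two rounds
$$\begin{aligned}s^{(2m+1)}&=(1+b_m)\,\mathcal Ps^{(2m)}-b_ms^{(2m-1)},\\ s^{(2m+2)}&=(1+b_m)\,\mathcal P\big(s^{(2m+1)}-b_ms^{(2m-1)}\big)+b_m^2s^{(2m-2)}.\end{aligned}$$
3. After round $2m$, node $u$ reports $\hat x_u^{(2m)}=y_u^{(2m)}/w_u^{(2m)}$ if the denominator is nonzero.

A node broadcasts one pair per round and stores a constant number of pairs. It need not know $n$, the diameter, a spectral gap or the target accuracy.

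### 3.3 Link Failures

Suppose, as in [1], that no link fails $\ell_d$ times in succession. We use a standard synchronizer [15]. Each packet carries a round counter and the sender's last two messages, and a node completes a round once it has the corresponding message from every neighbor. Neighboring counters differ by at most one, so the smallest counter advances at least once every $\ell_d$ transmissions. The iterates are unchanged, and the running times of WFE below are multiplied by at most $\ell_d$.

### 3.4 Correctness

**Theorem 1 (Correctness of WFE).** *On every finite connected graph, every estimate reported by WFE is linear and unbiased. Every node reports for all large $m$, and $\hat x_u^{(2m)}\to\hat x_u^*$.*

### 3.5 Performance

**Theorem 2 (Error growth under flagged initialization).** *Fix $d\ge2$, $h\ge1$, $\lambda\in(0,1]$ and $u\in\mathbb Z^d\setminus\{0\}$. Run the algorithm of Section 3.1 on the grid $\{-N,\dots,N\}^d$, with unit noise variances and $o=0$. Put*

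$$\ell=\min\{\sqrt t,N\},\qquad q=\begin{cases}1/\log\ell,&d=2,\\1,&d\ge3.\end{cases}$$

*There are $c,C>0$, depending only on $d,h,\lambda,u$, such that for $N\ge C$ and $C\le t\le cn$,*

$$c\,q^2\ell\le\mathrm E(\hat x_u^{(t)}-\hat x_u^*)^2\le C\,q^2\ell.$$

This applies to a neighbor of the reference, whose very first estimate has variance $1$.

The guarantee for WFE requires a lattice-like geometry only at large scales. The condition is similar to being both dense and sparse in the sense of [2].

**Assumption 1.** *For some $K\ge1$, all degrees are at most $K$ and all $a_e\ge1/K$. Moreover, there are $D\ge1$ and a map $\varphi:\mathbf V\to[0,D]^d$ such that every point of the cube is within $K$ of $\varphi(\mathbf V)$, and*

$$K^{-1}\operatorname{dist}(u,v)-K\le\|\varphi(u)-\varphi(v)\|\le K\operatorname{dist}(u,v)\quad\text{for all }u,v.$$

The nodes do not know $\varphi$, and the reference may be anywhere.

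**Theorem 3 (Performance of WFE).** *Let $d\ge2$ and let Assumption 1 hold. There are $\beta,C>0$, depending only on $d$ and $K$, such that for every $u\ne o$ and every $m\ge C|u|$ we have $w_u^{(2m)}>0$ and*

$$\operatorname{Var}\hat x_u^{(2m)}\le\sigma_u^2+C\left(\frac{|u|}{m}\right)^{\beta}.$$

Thus, for $0<\varepsilon\le1$, the excess variance is at most $\varepsilon$ from round $O(|u|\varepsilon^{-1/\beta})$ onward.

*Remark 1 (Optimality).* Adding a constant to all variables changes no measurement. A node therefore cannot have an unbiased estimate before information from $o$ reaches it, which takes $|u|$ rounds. On the grid of Theorem 2, some node has no estimate before round $N$, and from then until round $cn$ a neighbor of $o$ has large excess variance. So flagged OSE needs $\Omega(n)$ rounds to bring all excess variances below a given constant. WFE needs $O(n^{1/d})$. □

*Remark 2 (Vector variables).* If the covariance matrices are all diagonal or all equal, as assumed in the convergence theorem of [1], the optimal estimate is computed coordinatewise. The results then apply to each coordinate. □

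## 4 Proofs

The constants $c,C>0$ may change from line to line. They depend only on the parameters named in the theorem being proved.

### 4.1 Proof of Theorem 2

We use Donsker's theorem and the following facts about simple random walk on $\mathbb Z^d$ [16].

- For $d=2$, from a fixed $u\ne0$, it leaves the ball of radius $s$ before hitting $0$ with probability at least $c/\log s$. It avoids $0$ for $s$ steps with probability at most $C/\log s$.
- For $d\ge3$, it avoids $0$ forever with probability at least $c$, uniformly over nonzero starting points.
- Its $j$-step transition probabilities are at most $Cj^{-d/2}e^{-c\operatorname{dist}^2/j}$.

**The backward walk.** We unroll the iteration as a Markov chain on pairs $(v,\tau)$, started at $(u,t)$. With probability $1-\lambda$, or zero if $\tau=|v|$, the chain *holds* and passes to $(v,\tau-1)$. Otherwise it *moves*: it runs simple random walk in $U(v,\tau)$ until it hits a local reference $z$. It stops if $z=o$, and otherwise passes to $(z,\tau-h)$.

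The subgraphs are connected and have bounded size, so the lengths of moves have uniformly exponential tails. Since $\tau\ge|v|$ throughout, the chain ends at $o$.

The local normal equations express each value as the average, over neighbors, of the neighbor's value plus the measurement. Hence $\hat x_u^{(t)}$ equals $x_o$ plus the expected sum of the measurements along the path. Consequently

$$\operatorname{Var}\hat x_u^{(t)}=\sum_e\theta_e^2,\tag{3}$$

where $\theta_e$ is the expected net number of crossings of $e$.

The *slack* $\tau-|v|$ never increases. While it is at least $2h$, the set $U(v,\tau)$ is the whole ball and the path is simple random walk on the grid. We call this the *free phase*, and the remainder the *front phase*.

In the free phase we add loops at boundary nodes to make every degree $2d$. This changes neither crossings nor exit distributions. The resulting walk $X$ is simple random walk on $\mathbb Z^d$ folded into the grid by reflections. Let $M$ be the number of steps in the free phase, and let $Y=X_M$. Thus $Y=o$ if the chain stops during that phase.

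If the free dynamics are continued indefinitely, ignoring $o$ and the flags, Chernoff bounds give constants $c_1,C_1$ such that

$$\Pr(s\text{ rounds contain between }c_1s\text{ and }C_1s\text{ steps})\ge1-Ce^{-cs}.\tag{4}$$

**Where the free phase ends.** For a small constant $\gamma>0$, let

$$A=\{z:\ \ell/2\le z_1\le3\ell/4,\ \ |z_2|+\dots+|z_d|\le\gamma\ell\}.$$

We claim that $\Pr(Y\in A)\ge c(\gamma)q$ for large $\ell$.

First let $t\le N^2$, and fix a small $\eta>0$. With probability at least $cq$, the walk leaves the Euclidean ball of radius $\eta\ell$ before hitting $o$. Optional stopping for $\|X_j\|^2-j$ shows that, conditionally on this event, the expected exit time is at most $(\eta\ell+1)^2$. For small $\eta$, the exit therefore occurs within $c_1\ell^2/8$ steps with conditional probability at least $1/2$.

After the exit, Donsker's theorem gives probability at least $c(\gamma)$ to the following event: up to step $C_1\ell^2$ the walk avoids $o$ and stays in $[-\ell,\ell]^d$, and it lies in $A$ at all steps from $c_1\ell^2/2$ to $C_1\ell^2$. Indeed, it suffices to follow a narrow tube around a suitable path. By compactness, this bound is uniform over starting points in the cube outside the ball.

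On this event the free phase can end only when $\tau<d\ell+2h$, so it lasts between $\ell^2/2$ and $\ell^2$ rounds. The claim follows from (4), because $e^{-c\ell^2}=o(q)$.

Now let $N^2<t\le cn$. For small $c$ this forces $d\ge3$. Summing the Gaussian bound over the preimages $(2N+1)\mathbb Z^d$ of $o$ gives

$$\Pr\nolimits_z(X\text{ hits }o\text{ within }s\text{ steps})\le C|z|^{2-d}+Cs/n.$$

By first reaching a large constant distance, the walk thus avoids $o$ for $C_1t$ steps with probability bounded below, provided $t/n$ is small. By (4), the chain reaches $\tau\le N^2$ without stopping with probability bounded below. It is then still in the free phase, and the preceding argument applies uniformly from its position. This proves the claim.

**Drift onto the axis.** The quantity $\Phi=\tau-v_1$ is nonnegative and never increases. Call a state *trapped* if $v$ lies on the positive first axis and the slack is at most $1$. By parity, $U(v,\tau)$ is then a segment of the axis between $v$ and $o$. A trapped chain stays trapped and runs down the axis to $o$.

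From an untrapped state of the front phase with $v_1>h$, the next transition lowers $\Phi$ with probability at least $p_0=\lambda(2d)^{-h}$. To see this, take one transverse step and then $h-1$ steps in direction $-e_1$. If $v$ is off the axis, take the transverse step toward it. If $v$ is on the axis, the slack is at least $2$ and any transverse step will do. In both cases the path stays in $U(v,\tau)$ and lowers $\Phi$ by one.

It follows that, from any state of the front phase, the expected number of later untrapped transitions with $v_1>h$ is at most $\Phi/p_0$.

If $Y\in A$, the front phase starts with $\Phi\le\gamma\ell+2h$. Bringing $v_1$ below $\ell/3$ takes at least $\ell/(6h)$ transitions. Fix $\gamma=p_0/(24h)$. By Markov's inequality, for large $\ell$ the chain becomes trapped while $v_1\ge\ell/3$ with conditional probability at least $1/2$.

**Lower bound.** Let $\Gamma$ consist of the axis edges from $\lfloor\ell/4\rfloor e_1$ to $\lceil\ell/8\rceil e_1$, oriented toward $o$. There are three contributions to $\sum_{e\in\Gamma}\theta_e$.

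- The trapped part of the path has net crossing number $0$ or $1$ on each edge of $\Gamma$. With probability at least $cq$ all these numbers are $1$. It contributes at least $cq\ell$.
- An untrapped move of the front phase that touches $\Gamma$ starts with $\Phi<3h$ and $v_1>h$. The expected number of such moves is at most $3h/p_0$. They contribute $O(1)$.
- The free phase contributes $(g(z)-g(z'))/2d$ on the edge $(z,z')$, where $g(z)$ is the expected number of visits to $z$ before step $M$. The sum telescopes. Comparison with the Green function of the walk killed at $o$ gives $0\le g/2d\le\sigma_u^2\le|u|$. This contribution is also $O(1)$.

By (3) and Cauchy–Schwarz, $\operatorname{Var}\hat x_u^{(t)}\ge(cq\ell-C)^2/\ell$. The lower bound follows from (2).

**Upper bound.** The optimal estimate satisfies the unflagged local equations. Stopping the chain at the end $(Y,\tau)$ of the free phase therefore gives

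$$\hat x_u^{(t)}-\hat x_u^*=\mathrm E_{\rm walk}\big[\hat x_Y^{(\tau)}-\hat x_Y^*\big],$$

where the bracket vanishes if $Y=o$.

In the front phase $\tau-2h<|v|\le\tau$, so each edge is touched by a bounded number of moves. There are at most $\tau$ moves, and their lengths have bounded second moments. Applied at a fixed front state $(z,\tau)$ with $z\ne o$, formula (3) thus gives $\operatorname{Var}\hat x_z^{(\tau)}\le C\tau\le C|z|$. By (2) and the inequalities of Minkowski and Hölder,

$$\|\hat x_u^{(t)}-\hat x_u^*\|_{\rm rms}\le C\,\mathrm E|Y|^{1/2}\le C\Pr(Y\ne o)^{3/4}\,(\mathrm E|Y|^2)^{1/4}.\tag{5}$$

Since $\|X_j\|^2-j$ is a supermartingale, $\mathrm E|Y|^2\le C\min\{1+\mathrm EM,N^2\}$. Also $\mathrm EM\le Ct$. This settles $d\ge3$.

For $d=2$ we have $t\le N^2$. The walk avoids $o$ for $\sqrt t$ steps with probability at most $Cq$, since it cannot reach another preimage of $o$ in that time. Together with (4) and $\mathrm EM^2\le Ct^2$, this gives $\mathrm EM\le Cqt$.

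If $Y\ne o$ and $M<\sqrt t$, the free phase lasted at least $t/2$ rounds, which is exponentially unlikely by (4). So $\Pr(Y\ne o)\le Cq$, and (5) is at most $Cqt^{1/4}$. □

### 4.2 Proof of Theorem 1

Let $F_m=F_m^{\alpha}$ be the Gegenbauer polynomial of degree $m$ and parameter $\alpha$, normalized by $F_m(1)=1$. By [17, Section 4.7 and (7.33.6)],

$$F_{m+1}(\mu)=(1+b_m)\mu F_m(\mu)-b_mF_{m-1}(\mu),\qquad (F_m^\alpha)'=\frac{m(m+2\alpha)}{2\alpha+1}F_{m-1}^{\alpha+1},$$

$$|F_m^\alpha(\cos\omega)|\le C_\alpha(1+m\omega)^{-\alpha}\qquad(0\le\omega\le\pi/2).$$

Fix $m\ge1$. Put $Q=F_m^2$ and $\rho(\mu)=(1+m^2(1-\mu))^{-1}$. The last two facts give

$$|Q^{(k)}(\mu)|\le Cm^{2k}\rho(\mu)^{\alpha+k/2}\qquad(k=0,1,2;\ \ 0\le\mu\le1).\tag{6}$$

Induction with the recurrence shows that $s^{(2m)}=F_m(\mathcal P)^2s^{(0)}$ and $s^{(2m+1)}=F_{m+1}(\mathcal P)F_m(\mathcal P)s^{(0)}$. Since $\mathcal P$ is block triangular, after round $2m$ we have

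$$w=Q(P)\delta_o,\qquad y=x_ow+\mathcal D(Z)\delta_o,\qquad\mathcal D(Z):=\sum_{\mu,\mu'}Q[\mu,\mu']\,\Pi_\mu Z\Pi_{\mu'}.$$

Here the $\Pi_\mu$ are the spectral projections of $P$, and $Q[\mu,\mu']$ is the divided difference, equal to $Q'(\mu)$ when $\mu=\mu'$.

Let $H=\operatorname{diag}(\hat x^*)$. Then $Z=\Xi+HP-PH$, and $\mathcal D(HP-PH)=HQ(P)-Q(P)H$. Therefore

$$y_u-\hat x_u^*w_u=\delta_u^T\mathcal D(\Xi)\delta_o.\tag{7}$$

The weight $w_u$ is deterministic, and the right side is linear in the residual, which has mean zero. This proves unbiasedness.

As $\Xi\mathbf 1=0$ and $\Xi$ is antisymmetric, only eigenvalues $\mu,\mu'<1$ contribute to $\mathcal D(\Xi)$. For these, (6) gives $Q(\mu)\to0$ and $Q[\mu,\mu']\to0$ as $m\to\infty$. Hence $w_u\to1/n$ and (7) tends to zero. □

### 4.3 Proof of Theorem 3

We show that $w_u$ is at least of order $1/W$, where $W=\min\{m^d,n\}$, and that (7) is much smaller. Assumption 1 implies that $n\asymp D^d$, that the diameter is at most $CD$, and that balls of radius $\sqrt j$ have size comparable to

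$$V(j)=\min\{(1+j)^{d/2},n\}.$$

**Lemma 2.** *There is $\beta\in(0,1/2)$ such that, for all nodes $v,v',z$ and all $j\ge0$:*

*(a) $P^j(v,v)\ge c/V(j)$ and $P^j(v,z)\le C\,V(j)^{-1}e^{-c\operatorname{dist}(v,z)^2/(1+j)}$;*

*(b) $|P^j(v,z)-1/n|\le C(1+j)^{-d/2}$;*

*(c) $|P^j(v,z)-P^j(v',z)|\le C\operatorname{dist}(v,v')^{2\beta}(1+j)^{-d/2-\beta}$.*

*Proof.* We use two published results, both with constants depending only on those in their hypotheses.

- Volume doubling together with the scale-invariant Poincaré inequality is preserved by rough isometries between bounded-degree graphs with weights bounded above and below [18].
- Suppose an infinite weighted graph has a loop at each node and transition probabilities bounded below along edges and loops. Then these two properties imply two-sided Gaussian heat kernel bounds, the parabolic Harnack inequality, and Hölder continuity of solutions of the heat equation [19].

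Apply them to $\mathbf G\times\mathbb Z$, with weights $a_e$ on horizontal edges, $1/8$ on vertical edges, and loops that make the total weight at each node $1$. This graph is roughly isometric to $\{0,\dots,\lfloor D\rfloor\}^d\times\mathbb Z$, which has both properties uniformly in $D$. Its random walk projects to $P$. Summing the Gaussian bounds over the last coordinate gives (a).

Hölder continuity, applied to functions independent of the last coordinate, gives

$$|P^jf(v)-P^jf(v')|\le C\big(\operatorname{dist}(v,v')/\sqrt{1+j}\big)^{2\beta}\|f\|_\infty.\tag{8}$$

We may decrease $\beta$ to make it less than $1/2$. By (8), oscillations halve every $CD^2$ steps. So $|P^j(v,z)-1/n|\le Cn^{-1}e^{-cj/D^2}$ for $j\ge D^2$, and this together with (a) gives (b). For (c), apply (8) over $\lceil j/2\rceil$ steps to $f=P^{\lfloor j/2\rfloor}\delta_z-1/n$. □

The next lemma is where the cancellation in Lemma 1 is used. Its proof is a weighted energy estimate of Caccioppoli type.

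**Lemma 3.** *If $|g_z-g_{z'}|\le\Lambda\operatorname{dist}(z,z')^\beta$ for all $z,z'$, then for all $v$ and $j$,*

$$\|B(P^j\delta_v,g)\|_{\rm rms}\le C\Lambda(1+j)^{\beta/2-1}.$$

*Proof.* Put $f=P^j\delta_v$ and $\chi_z=1+\operatorname{dist}(z,v)/\sqrt{1+j}$. Then $|g_z-g_v|\le\Lambda(1+j)^{\beta/2}\chi_z$. By Lemma 1 with $\kappa=g_v$, it suffices to prove

$$\mathcal I:=\tfrac12\sum_{\{z,z'\}\in\mathbf E}a_{zz'}(\chi_z^2+\chi_{z'}^2)(f_z-f_{z'})^2\le C(1+j)^{-2}.$$

If $j>D^2$, then $\chi\le C$. Using $(1-\mu)\mu^j\le1/(1+j)$ and Lemma 2(b),

$$\mathcal I\le C\,\delta_v^TLP^{2j}\delta_v\le C\,\frac{P^j(v,v)-1/n}{1+j}\le C(1+j)^{-2}.$$

If $j\le D^2$, then $V(j)\ge c(1+j)$. Summation by parts gives

$$(\chi^2f)^TLf=\mathcal I+\tfrac12\sum_{\mathbf E}a_{zz'}(f_z+f_{z'})(\chi_z^2-\chi_{z'}^2)(f_z-f_{z'}).$$

The last sum is at most $C\mathcal I^{1/2}\|f\|/\sqrt{1+j}$ in absolute value. Hence

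$$\mathcal I\le2\|\chi^2f\|\,\|Lf\|+C\|f\|^2/(1+j).$$

Lemma 2(a) and the volume bounds give $\|f\|^2\le\|\chi^2f\|^2\le C/V(j)$. The spectral theorem gives $\|Lf\|^2\le C(1+j)^{-2}P^j(v,v)$. Thus $\mathcal I\le C/((1+j)V(j))$, as required. □

**Resolvent bounds.** Write $r=|u|\le m$ and $\delta=\delta_u-\delta_o$. Let

$$R=\rho(P)=(I+m^2L)^{-1},\qquad S=R^{(p+1)/2}.$$

For $1\le k\le p+1$, the binomial series gives

$$R^k=\sum_{j\ge0}\pi_k(j)P^j,\qquad\sum_j\pi_k(j)=1,\qquad0\le\pi_k(j)\le Cm^{-2k}(1+j)^{k-1}e^{-j/(2m^2)}.\tag{9}$$

Take $k=p+1$, which exceeds $d/2+\beta$. Lemma 2(b) and (c) yield

$$\|S\delta_v\|\le CW^{-1/2},\qquad\|S(\delta_v-\delta_{v'})\|\le C\big(\operatorname{dist}(v,v')/m\big)^\beta m^{-d/2}.\tag{10}$$

Let $T$ be any matrix with $\|T\|\le C$, and set $g^T_0=STS\delta_o$ and $g^T_1=STS\delta$, where the superscript is a label. Since $m^{-d}\le1/W$, Cauchy–Schwarz and (10) give

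$$\|g_0^T\|_\infty\le\frac CW,\qquad[g_0^T]_\beta\le\frac{C}{m^\beta W},\qquad[g_1^T]_\beta\le\frac{C(r/m)^\beta}{m^\beta W}.\tag{11}$$

Here $[g]_\beta$ denotes the least constant $\Lambda$ allowed in Lemma 3.

Define $\psi$ on $[1/(1+m^2),1]$ by $Q(\mu)=\rho^{2p}\psi(\rho)$, where $\rho=\rho(\mu)$. We have $d\mu/d\rho=1/(m^2\rho^2)$. By (6), the $k$th derivative of $Q$ with respect to $\rho$ is $O(\rho^{\alpha-3k/2})$ for $k\le2$. Because $\alpha=2p+3$, the function $\psi$ and its first two derivatives are bounded uniformly in $m$.

Extend $\psi$ to a $2\pi$-periodic function with bounded $C^2$ norm. By Parseval and Cauchy–Schwarz, its Fourier coefficients satisfy $\sum_\nu|\nu\psi_\nu|\le C$. For $1\le k\le p$, put $T_k=R^{p-k}\psi(R)$, so that $\|T_k\|\le C$.

**The denominator.** We have $Q\ge0$ and $Q(1)=1$. By (6), $Q\ge1/2$ on $[1-\eta,1]$ for some $\eta=c/m^2$. Let $\Pi$ be the spectral projection of $P$ onto that interval. For $j=\lceil J/\eta\rceil$,

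$$P^{2j}(o,o)\le\|\Pi\delta_o\|^2+e^{-J}P^j(o,o).$$

Lemma 2(a) gives $P^j(o,o)\le CP^{2j}(o,o)$. Taking $J$ to be a large constant, we get $\|\Pi\delta_o\|^2\ge P^{2j}(o,o)/2\ge c/W$. Hence $w_o\ge c/W$.

Since $w=ST_1S\delta_o$, (11) gives $|w_u-w_o|\le C(r/m)^\beta/W$. Therefore

$$w_u\ge c/W\qquad\text{whenever }m\ge Cr.\tag{12}$$

**The numerator.** The matrix $\mathcal D(\Xi)$ is antisymmetric, so we may replace $\delta_u$ by $\delta$ in (7). We separate the two spectral variables by a Fourier expansion, a standard device for double operator integrals.

Write $\rho'=\rho(\mu')$. The divided difference of $\rho$ is $m^2\rho\rho'$. The product rule for $\rho^p\cdot\psi(\rho)\cdot\rho^p$ gives

$$Q[\mu,\mu']=m^2\sum_{k=1}^p\Big(\rho^k\rho'^{\,2p+1-k}\psi(\rho')+\rho^{2p+1-k}\psi(\rho)\rho'^{\,k}\Big)+m^2(\rho\rho')^{p+1}\psi[\rho,\rho'],$$

where

$$\psi[\rho,\rho']=\sum_\nu i\nu\psi_\nu\int_0^1e^{i\nu s\rho}e^{i\nu(1-s)\rho'}\,ds.$$

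Thus (7) equals $\sum_{k=1}^p(A_k+A_k')+A''$, with

$$A_k=B(m^2R^k\delta,\ ST_kS\delta_o),\qquad A_k'=B(ST_kS\delta,\ m^2R^k\delta_o),$$

$$A''=m^2\sum_\nu i\nu\psi_\nu\int_0^1B\big(Se^{i\nu sR}S\delta,\ Se^{i\nu(1-s)R}S\delta_o\big)\,ds.$$

Lemma 1 with $\kappa=0$ gives

$$\|B(f,g)\|_{\rm rms}\le2\|L^{1/2}f\|\,\|g\|_\infty.\tag{13}$$

For $A''$, the exponentials are unitary and $\|L^{1/2}S\|\le1/m$. By (10), (11), (13) and $d\ge2$,

$$\|A''\|_{\rm rms}\le Cm^{1-d/2}(r/m)^\beta/W\le C(r/m)^\beta/W.$$

For the other terms, expand $m^2R^k$ by (9). Its coefficients are at most $Ce^{-j/(4m^2)}$. Lemma 3, the antisymmetry of $B$ and (11) give

$$\|A_k'\|_{\rm rms}\le\frac{C(r/m)^\beta}{m^\beta W}\sum_{j\ge0}e^{-j/(4m^2)}(1+j)^{\beta/2-1}\le\frac{C(r/m)^\beta}{W}.$$

In $A_k$, split the sum at $j=rm$. For $j<rm$, apply Lemma 3 to $\delta_u$ and $\delta_o$ separately. These terms contribute at most

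$$\frac{C}{m^\beta W}\sum_{j<rm}(1+j)^{\beta/2-1}\le\frac{C(r/m)^{\beta/2}}W.$$

For $j\ge rm$, Lemma 2(c) gives

$$\|L^{1/2}P^j\delta\|^2\le\frac{\delta^TP^j\delta}{1+j}\le Cr^{2\beta}(1+j)^{-2-\beta}.$$

By (11) and (13), these terms contribute at most

$$\frac{Cr^\beta}{W}\sum_{j\ge rm}(1+j)^{-1-\beta/2}\le\frac{C(r/m)^{\beta/2}}W.$$

Altogether, (7) has root mean square at most $C(r/m)^{\beta/2}/W$. Dividing by (12) gives $\mathrm E(\hat x_u^{(2m)}-\hat x_u^*)^2\le C(r/m)^\beta$. The theorem follows from (2). □

## 5 Conclusions

Flagged initialization does not change the limit of the OSE algorithm on a fixed graph. On large grids, however, it drives the variance at a fixed node arbitrarily high, and the effect lasts for at least a constant times $n$ rounds. A weighted flag keeps the estimates unbiased and avoids this growth. Under Assumption 1, it brings each node within a fixed amount of the optimal variance in a number of rounds proportional to its distance from the reference.

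Our constants are not explicit, and we make no claim about networks as small as the 200-node example of [1]. Sparse random geometric graphs do not satisfy Assumption 1 with a constant independent of $n$. Extensions to such graphs, to several references and to general covariance matrices remain open, as does the best dependence on the accuracy.

## Bibliography

[1] Barooah, P., da Silva, N.M., Hespanha, J.P.: Distributed optimal estimation from relative measurements for localization and time synchronization. In: DCOSS, LNCS 4026 (2006) 266–281

[2] Barooah, P., Hespanha, J.P.: Error scaling laws for linear optimal estimation from relative measurements. IEEE Trans. Inform. Theory **55** (2009)

[3] Karp, R., Elson, J., Estrin, D., Shenker, S.: Optimal and global time synchronization in sensornets. Technical report, CENS, UCLA (2003)

[4] Choudhary, S., et al.: Distributed mapping with privacy and communication constraints: Lightweight algorithms and object-based models. arXiv:1702.03435 (2017)

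[5] Rossi, W.S., Frasca, P., Fagnani, F.: Limited benefit of cooperation in distributed relative localization. arXiv:1303.6224 (2013)

[6] Rossi, W.S., Frasca, P., Fagnani, F.: Distributed estimation from relative and absolute measurements. IEEE Trans. Automat. Control **62** (2017) 6385–6391

[7] Carli, R., Carron, A., Schenato, L., Todescato, M.: An exponential-rate consensus-based algorithms for estimation from relative measurements: implementation and performance analysis. Technical note, University of Padova

[8] Russell, W.J., Klein, D.J., Hespanha, J.P.: Optimal estimation on the graph cycle space. IEEE Trans. Signal Process. **59** (2011)

[9] Forster, S., Goranci, G., Liu, Y.P., Peng, R., Sun, X., Ye, M.: Minor sparsifiers and the distributed Laplacian paradigm. In: FOCS (2021)

[10] Anagnostides, I., Lenzen, C., Haeupler, B., Zuzic, G., Gouleakis, T.: Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151 (2021)

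[11] Kempe, D., Dobra, A., Gehrke, J.: Gossip-based computation of aggregate information. In: FOCS (2003)

[12] Berthier, R., Bach, F., Gaillard, P.: Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. arXiv:1805.08531 (2018)

[13] Singer, A.: Angular synchronization by eigenvectors and semidefinite programming. Appl. Comput. Harmon. Anal. **30** (2011) 20–36

[14] Sharp, N., Soliman, Y., Crane, K.: The vector heat method. ACM Trans. Graph. **38** (2019)

[15] Awerbuch, B.: Complexity of network synchronization. J. ACM **32** (1985) 804–823

[16] Lawler, G.F., Limic, V.: Random Walk: A Modern Introduction. Cambridge University Press (2010)

[17] Szegő, G.: Orthogonal Polynomials. 4th edn. American Mathematical Society (1975)

[18] Coulhon, T., Saloff-Coste, L.: Variétés riemanniennes isométriques à l'infini. Rev. Mat. Iberoamericana **11** (1995) 687–726

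[19] Delmotte, T.: Parabolic Harnack inequality and estimates of Markov chains on graphs. Rev. Mat. Iberoamericana **15** (1999) 181–232
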